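# Speedy Sparse Sampling: Planning at a Cost Polynomial in the Size of One Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *speedy sparse sampling* (SSS), a planning algorithm for MDPs and turn-based zero-sum games with a generative model and an arbitrary state space. A *scenario* is the lookahead tree obtained by trying every action and drawing a single next state for each. Suppose that values lie in $[0,1]$ and that we are given a bound $L$ on the expected size of a scenario. We prove that $(L/\epsilon)^{O(1)}\log(1/\delta)$ samples suffice to estimate an optimal action-value to within $\epsilon$, with probability $1-\delta$. The exponent is a very large absolute constant, independent of the depth and shape of the tree. The result holds for all backup operators that are monotone, non-expansive and, at each state, convex or concave. As a consequence, a planner in a stochastic MDP of horizon $H$ can compete with every deterministic policy that a base policy covers with coefficient $C$, using $\mathrm{poly}(H,C,1/\epsilon)$ samples.

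## 1 Introduction

Sparse sampling [12] estimates the optimal value of a state with a number of samples that does not depend on the size of the state space. It draws many next states at every node of the lookahead tree, so its cost is exponential in the horizon even when there are few decisions to make. Hindsight optimization [6] draws one next state per node and solves the resulting deterministic problem, which we call a scenario. This is much cheaper. However, it lets the decision maker see the future, and averaging over scenarios does not remove the resulting bias.

We ask how much more the correct answer costs than one scenario, and show that the overhead is at most polynomial. If values are bounded and a scenario has expected size at most $L$, then $(L/\epsilon)^{O(1)}$ samples suffice. The tree may be deep, unbalanced, random and of unknown shape. Maximizing, minimizing and soft-max nodes may be mixed freely. Since order $L+\epsilon^{-2}$ samples can be necessary, this determines the worst-case sample complexity up to a polynomial.

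Our starting point is speedy Q-learning (SQL) of Azar, Munos, Ghavamzadeh and Kappen [1], who asked how their method could be scaled to large or continuous state spaces. SQL averages the backup of an old estimate over many samples, and propagates only the difference between the new and old estimates with a single sample. On an infinite state space, the old estimate cannot be stored and must be recomputed recursively. This leads to multilevel Monte Carlo [7], which loses a constant factor at each level of the tree. For a deep and narrow tree, that loss is exponential in $L$.

SSS uses the old estimate in a second way. Subtracting it confines the values along a path to a narrow range. In a narrow range, most decisions on the path can be postponed at almost no loss, so they can be deleted. On the shorter path, we can afford a more accurate old estimate, which narrows the range again. Alternating these steps compresses a path of any length to constant length.

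Section 2 fixes the model. Section 3 gives the algorithm, the main result and a comparison with earlier work. The proofs are in Section 4, and Section 5 lists open questions.

## 2 Preliminaries

We work with generalized MDPs, in the spirit of [13]. The state space is a standard Borel space, and all maps are measurable. Each state $x$ has a finite nonempty action set $\mathcal A(x)$ and a backup operator $\mathcal M_x:\mathbb R^{\mathcal A(x)}\to\mathbb R$. Each pair $z=(x,a)$ has a reward $r(z)$. Some pairs are *last* and end the episode. Every other pair has a next-state distribution $P(\cdot|z)$. The Bellman equations are

$$
V^*(x)=\mathcal M_xQ^*(x,\cdot),\qquad Q^*(z)=r(z)+\mathbb E_{y\sim P(\cdot|z)}V^*(y),\tag{1}
$$

with $Q^*(z)=r(z)$ for last pairs.

**Assumption 1 (Regularity).** Each $\mathcal M_x$ is nondecreasing in every argument, 1-Lipschitz in the supremum norm, and either convex or concave. The functions $Q^*$ and $V^*$ solve (1) and take values in $[0,1]$.

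The maximum gives MDPs, a mixture of maxima and minima gives turn-based games, and log-sum-exp operators give their entropy-regularized versions. A discount factor can be absorbed into $\mathcal M_x$.

A *sample* is one independent draw from $P(\cdot|z)$, at a pair that the algorithm has already seen. On seeing a state, the algorithm learns its actions, their rewards, which of them are last, and its operator.

The *scenario* from $z$ is a random tree with root $z$. If $z$ is not last, we draw one state $y\sim P(\cdot|z)$ and attach an independent scenario from $(y,a)$ for every $a\in\mathcal A(y)$. This is the trajectory tree of [11]. We write $S(z)$ for its number of nodes.

**Assumption 2 (Scenario size).** The algorithm is given a pair $z_0$ and a number $L$ with $\mathbb E S(z_0)\le L$.

## 3 Speedy Sparse Sampling

### 3.1 The SSS Algorithm

We describe SSS for *sized* problems. These come with a known integer function $w\ge1$ such that, for every non-last pair $z$ and almost every next state $y$,

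$$
w(z)\ge 1+\sum_{a\in\mathcal A(y)}w(y,a).\tag{2}
$$

Lemma 6 reduces the general case to this one. Fix $z_0$ and an accuracy $\epsilon$, and let $W=w(z_0)$.

**The heavy path.** Starting from $z_0$, draw $x_t\sim P(\cdot|z_{t-1})$, let $a_t$ maximize $w(x_t,\cdot)$, and set $z_t=(x_t,a_t)$. Stop at a last pair. The other pairs at $x_t$ are its *side pairs*, and the sum of their sizes is its *side weight*. By (2), the path has at most $W$ steps, its side weights sum to at most $W$, and every side pair has size at most $W/2$. Define the *gate*

$$
f_t(v)=r(z_{t-1})+\mathcal M_{x_t}\big(v,\ (Q^*(x_t,a))_{a\ne a_t}\big),\tag{3}
$$

where $v$ is the argument for $a_t$. Then $Q^*(z_{t-1})=\mathbb E[f_t(Q^*(z_t))\mid z_{t-1}]$.

**Chains.** A *chain* is a random sequence of records $\omega_0,\dots,\omega_\zeta$ with a fixed root $\omega_0$. A record contains its predecessors and says whether it is final. From a non-final record, the algorithm can draw independent copies of the next one. Each such draw is a *step*. Record $\omega_t$ carries a pair $z_t$ and, for $t\ge1$, a nondecreasing 1-Lipschitz gate $f_t$.

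A gate is *closed* if it is a gate (3) plus a known constant. It is *open* if it has the form
$$
c_t+\max(v,g_t)\qquad\text{or}\qquad c_t+\min(v,g_t)
$$
with $c_t$ and $g_t$ known. To *cut* a chain at a stopping time $\tau\ge1$ is to declare $\omega_\tau$ final.

The heavy path is a chain with closed gates. SSS transforms it in stages. Each new chain is simulated on demand from the previous one. A stage has a parameter $s$, and we set

$$
n=s^{60},\qquad b=\lceil s^{20}\rceil,\qquad \eta=\epsilon/s,\qquad G=2s\epsilon,\qquad R=s^{22}\epsilon .
$$

To *request* $Q^*(z)$ at accuracy $\epsilon'$ is to take the median of $\lceil 8s^{62}W/w(z)\rceil$ independent runs of SSS$(z,\epsilon')$. A stage consists of three operations.

**Open.** At each closed gate with side weight at most $W/s$, request the side values at accuracy $\eta/n$. Substituting them gives a known convex or concave gate $\hat f$, with right derivative $\hat f'$. Also request $Q^*(z_t)$ at accuracy $s\epsilon$, and call the answer $h$.

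If $\hat f$ is convex, draw $g\in[h-G,h+G]$ with $\mathbb P(g\le v)=\hat f'(v)$ for $v\in[h-G,h+G)$. Replace the gate by
$$
v\mapsto \hat f(h)+\max(v,g)-\max(h,g).
$$
If $\hat f$ is concave, use $\mathbb P(g>v)=\hat f'(v)$ and minima instead.

**Center.** At each record $t\ge1$, request $Q^*(z_t)$ at accuracy $s\epsilon$, and call the answer $\hat C_t$.

- At an open gate, set $\hat B_t=f_t(\hat C_t)-c_t$.
- At a closed gate, request the side values at accuracy $s\epsilon$. Let $c_t$ be the resulting estimate of $f_t(\hat C_t)-\hat C_t$, and set $\hat B_t=\hat C_t$.

A time $t\ge1$ is *flagged* if $|\hat B_t-\hat C_t|>G$. It is a *checkpoint* if it is flagged, final or a multiple of $b$. For non-final $t\geq0$, let $\kappa$ be the first checkpoint after $t$, and define

$$
\nu_t=\mathbb E\Big[\hat B_\kappa+\sum_{t<j\le\kappa}c_j\ \Big|\ \omega_t\Big].\tag{4}
$$

Let $N_t=\hat B_t$ at checkpoints and $N_t=\nu_t$ elsewhere. Estimate $\nu_t$ by the average $\hat\nu_t$ over $\lceil s^{350}\rceil$ independent continuations, and define $\hat N_t$ accordingly. The root estimate $\hat\nu_0$ is drawn only once. The *centers* are
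$$
m_0=\hat\nu_0,\qquad m_t=m_{t-1}+\hat N_t-\hat\nu_{t-1}.
$$
Cut the chain at the first $t$ that is flagged or has $|\hat B_t-m_t|>R$. Then replace each gate by

$$
f_t(v)-(c_t+\hat N_t)+\hat\nu_{t-1}.\tag{5}
$$

This is the SQL step: it subtracts an old estimate evaluated on the current sample and adds back its average. After it, an open gate has constant $m_{t-1}-m_t$.

**Thin.** Let $\bar R$ be the least multiple of $\eta$ that is at least $3R$. Let $\mathcal G$ be the set of multiples of $\eta$ in $[-\bar R,\bar R]$.

1. Round the centered threshold $\bar g_t=g_t-m_t$ of every open gate to the nearest multiple of $\eta$.
2. For $u<v$ in $\mathcal G$, call an open max-gate *high* if $\bar g_t\ge v$, and an open min-gate *low* if $\bar g_t\le u$. A *switch* is a change of type in the subsequence of high and low gates. Cut when the number of switches, summed over all $(u,v)$, exceeds $s^{49}/2$.
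3. In the resulting chain, call a record *opaque* if it is final or its gate is closed. At a non-opaque max-gate with $\bar g_t=v\in\mathcal G$, run one test for each $u<v$ in $\mathcal G$. The test simulates an independent continuation up to the first record that is opaque, low or high for $(u,v)$. It passes if that record is high and not opaque. Test min-gates symmetrically. Delete every non-opaque record $t\ge1$ at which no test fails. Its gate becomes the translation by $m_{t-1}-m_t$, which is absorbed into the next surviving gate.
4. Cut the surviving chain at time $\lfloor s^{50}\rfloor$.

In Algorithm 1, $s_0$ is a sufficiently large absolute constant and $s_i=s_0^{(6/5)^i}$.

> **Algorithm 1: SSS$(z_0,\epsilon)$**
>
> If $z_0$ is last, return $r(z_0)$. If $\epsilon\ge1/2$, return $1/2$.
>
> Let $k\geq0$ be minimal with $s_k^{60}\ge W/\epsilon$, and let $\Gamma_k$ be the heavy path from $z_0$.
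>
> For $i=k,\dots,1$, let $\Gamma_{i-1}=\mathrm{Thin}(\mathrm{Center}(\mathrm{Open}(\Gamma_i)))$, with $s=s_i$.
>
> Return Eval(root of $\Gamma_0$).
>
> **Eval$(\omega)$**, with $s=s_0$ and $J=\lceil s_0^{250}\rceil$:
>
> If $\omega$ is final, return the average of $J$ requests for the value of its pair, at accuracy $2\epsilon$.
>
> Otherwise, draw $J$ next records $\omega'$ and return the average of $f(\mathrm{Eval}(\omega'))$, where $f$ is the gate of $\omega'$. If $f$ is closed, request its side values at accuracy $\epsilon/s_0^{61}$.

### 3.2 Main Theoretical Result

**Theorem 1.** There is an absolute constant $c_\star$ with the following property. Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2)$. Then SSS, combined with the reduction of Lemma 6 and a median of independent runs, uses at most
$$
(L/\epsilon)^{c_\star}\log(2/\delta)
$$
samples and returns $\hat Q$ with $|\hat Q-Q^*(z_0)|\le\epsilon$, with probability at least $1-\delta$.

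Polynomial dependence on both parameters is necessary. Detecting whether one of $k$ actions leads to a reward takes $\Omega(k)$ samples, with $L=2k+1$. Estimating the bias of a coin takes $\Omega(\epsilon^{-2})$ samples.

**Corollary 1 (Near-optimal play).** Let Assumption 1 hold, with every operator a maximum or a minimum. Suppose that $\sum_a\mathbb E S(x,a)\le L$ at every state, with $L$ known. Then either player can secure the value of the game to within $\epsilon$ in expectation, against any opponent, using $(L/\epsilon)^{O(1)}$ samples per move.

The next corollary applies when the full tree is enormous but a base policy is available.

**Corollary 2 (Planning with a base policy).** Consider an MDP with horizon $H$, countably many actions, and nonnegative rewards that sum to at most 1 along every trajectory. Suppose that we can also sample from a base policy $\pi_0$. For every $C\ge1$, there is a planner that uses $(HC/\epsilon)^{O(1)}$ samples of $P$ and $\pi_0$ and has expected return at least
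$$
\sup_\pi\ \mathbb E_\pi\Big[\Big(\sum_{h=1}^Hr(x_h,a_h)\Big)\,\mathbf 1\Big\{\prod_{h=1}^H\pi_0(a_h|x_h)\ge \frac1C\Big\}\Big]-\epsilon .
$$
In particular, it competes to within $\epsilon$ with every deterministic policy whose trajectory likelihood ratio with respect to $\pi_0$ is at most $C$.

The last sentence of the corollary is not claimed for randomized policies with bounded likelihood ratio.

### 3.3 Relation to Existing Results

#### 3.3.1 A Comparison with Sparse and Multilevel Sampling

With $A$ actions and horizon $H$, sparse sampling [12] costs $(AH/\epsilon)^{O(H)}$. TrailBlazer [9] improves on this for favorable instances. SmoothCruiser [8] and the multilevel methods of [2, 14] are polynomial in $1/\epsilon$ when the discount factor and any regularization are fixed. Multilevel estimators of nested expectations [18] are polynomial in $1/\epsilon$ at fixed depth. None of these bounds is polynomial in the horizon.

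SSS shares with multilevel methods the use of many coarse calls and few fine ones. Its decomposition of the tree is the heavy-path decomposition of [17]. The new ingredient is the compression of a heavy path, which makes only a constant number of accurate calls to its largest side branches.

#### 3.3.2 SSS vs. Duality and Policy-Guided Search

The closest earlier result is that of Chen and Goldberg [5]. They solve optimal stopping of an arbitrary process at a cost polynomial in $H$ for fixed $\epsilon$, with degree of order $1/\epsilon$. Their method and the iteration of [4] repeatedly subtract martingales, following the duality theory of [3, 16]. Our update (5) also subtracts an approximate martingale. Optimal stopping is the case of a single path whose side values are observed. In Theorem 1, the side values are themselves unsolved stochastic games, nested to any depth.

For deterministic dynamics, guarantees like Corollary 2 follow from Levin tree search [15] or best-of-$N$ sampling [10]. Those methods select a good trajectory after seeing it, which is not a valid policy when transitions are random.

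**Table 1:** Consequences of Theorem 1 on arbitrary state spaces, with values in $[0,1]$ and constant confidence. The earlier bounds are those of the cited methods.

| Problem | $L$ | Earlier bound | SSS |
|---|---|---|---|
| Optimal stopping | $O(H)$ | $H^{O(1/\epsilon)}$ for fixed $\epsilon$ [5] | $(H/\epsilon)^{O(1)}$ |
| At most $k$ departures from a default action | $\le H(1+AH)^k$ | $(AH/\epsilon)^{O(H)}$ [12] | $(AH)^{O(k)}\epsilon^{-O(1)}$ |
| $H$ nested expectations, with scalar maps as in Assumption 1 | $O(H)$ | exponential in $H$ [18] | $(H/\epsilon)^{O(1)}$ |
| Deterministic policies with coverage $C$ | $O(HC\log\frac1\epsilon)$ | $(AH/\epsilon)^{O(H)}$ [12] | $(HC/\epsilon)^{O(1)}$ |

## 4 Analysis

The proof has four parts. (i) Lemma 1 bounds the effect of a cut. (ii) Lemmas 2–4 show that one stage shortens the chain and nearly preserves its values. (iii) Lemma 5 solves the cost recursion for sized problems. (iv) Lemma 6 removes the need for a size function.

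Constants in $O(\cdot)$ are absolute and do not depend on $s_0$. Inequalities between powers of $s$ hold because $s\ge s_0$ is large.

We first analyze an *ideal* run. In it, any answer to a request that misses its accuracy is replaced by the exact value. Likewise, any $\hat\nu_t$ with $|\hat\nu_t-\nu_t|>\eta/n$ is replaced by $\nu_t$. Lemma 5 shows that the real and ideal runs agree with high probability. We condition on the root estimates throughout.

A *terminal function* assigns a number $C_\zeta$ to each final record. It defines *values* by
$$
C_t=\mathbb E[f_{t+1}(C_{t+1})\mid\omega_t].
$$
We call these values *admissible* if $|C_\zeta-Q^*(z_\zeta)|\le3\epsilon$. Let $\tilde Q(z)$ be the mean of the ideal answer to a request made by Eval at accuracy $2\epsilon$, so that $|\tilde Q-Q^*|\le2\epsilon$. Write $C^*$ and $\tilde C$ for the values with terminal functions $Q^*(z_\zeta)$ and $\tilde Q(z_\zeta)$.

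A chain has *error* $e$ if
$$
|C^*_t-Q^*(z_t)|\le e\ \text{ at every record},\qquad |\tilde C_0-Q^*(z_0)|\le e .
$$
Gates are 1-Lipschitz. Hence the first condition, with $e\le\epsilon$, implies that all admissible values satisfy

$$
|C_t-Q^*(z_t)|\le4\epsilon .\tag{6}
$$

A chain has *order* $s$ if $\zeta\le s^{60}$ and its *spread* $|f_t(Q^*(z_t))-Q^*(z_{t-1})|$ never exceeds $s^{60}\epsilon$. The heavy path $\Gamma_k$ has order $s_k$ and error 0.

Given values $C$, an open max-gate is *active* if $g_t>C_t$, and an open min-gate is active if $g_t<C_t$. Let $\sigma$ be the first time with an active gate, or $\infty$ if there is none.

**Lemma 1 (Cutting).** Cut a chain of error $e\le\epsilon/2$ and final time $\zeta$ at $\tau$. Then the cut chain satisfies (6). Suppose also that, for all admissible values of the cut chain,
$$
\mathbb P(\tau<\zeta,\ \tau<\sigma)\le 1/s .
$$
Then the cut chain has error $2e+5\eta$.

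*Proof.* Replacing $C^*_\tau$ by $Q^*(z_\tau)$ changes every $C^*_t$ by at most $e$. This gives the first error condition, with $2e\le\epsilon$, and hence (6).

For $\theta\in[0,1]$, let $C^\theta$ be the values of the cut chain with terminal function $(1-\theta)\tilde C_\tau+\theta\tilde Q(z_\tau)$ on $\{\tau<\zeta\}$, and $\tilde Q(z_\zeta)$ otherwise. Here $\tilde C$ refers to the uncut chain. These values are admissible and $5\epsilon$-Lipschitz in $\theta$.

Fix $\theta$, and put $D_t=\limsup_{\theta'\to\theta}|C_t^{\theta'}-C_t^\theta|/|\theta'-\theta|$. An active gate is constant near its input. By the reverse Fatou lemma, at every non-final record,
$$
D_t\le\mathbb E\big[\mathbf 1\{\text{gate }t+1\text{ is not active}\}\,D_{t+1}\mid\omega_t\big].
$$
At final records, $D\le5\epsilon\,\mathbf 1\{\tau<\zeta\}$. Thus $D_0\le5\epsilon/s=5\eta$. Integrating over $\theta$ shows that the cut changes $\tilde C_0$ by at most $5\eta$. ∎

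In Lemmas 2–4, the stage starts with a chain of order $s$ and error $e\le\epsilon/20$. All errors that arise are then at most $\epsilon/2$, so (6) and Lemma 1 remain available.

**Lemma 2 (Opening).** After Open, the error is at most $e+\eta$ and the spread is at most $2n\epsilon$. Every path has at most $s$ closed gates.

*Proof.* Substituting side values changes each of at most $n$ gates by at most $\eta/n$, uniformly in its input. So every value changes by at most $\eta$.

In the convex case, for $|v-h|\le G$,
$$
\mathbb E_g[\max(v,g)-\max(h,g)]=\int_h^v\mathbb P(g\le u)\,du=\hat f(v)-\hat f(h).
$$
The concave case is symmetric. By (6), the inputs $C^*_t$ and $\tilde C_t$ lie within $G$ of $h$, and they do not depend on $g$. Backward induction therefore shows that drawing the thresholds leaves $C^*$ and $\tilde C$ unchanged.

The spread grows by at most $\eta+G$. Each remaining closed gate has side weight above $W/s$, and the side weights on a path sum to at most $W$. ∎

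**Lemma 3 (Centering).** After Center, the error is at most $2e+9\eta$, and every gate satisfies
$$
|f_t(Q^*(z_t))-m_{t-1}|\le2R.\tag{7}
$$

*Proof.* Until the last step, $f_t$ denotes the gate before the replacement (5). For admissible values of the cut or uncut chain, put $B_t=f_t(C_t)-c_t$ and $B_0=C_0$. By (6),
$$
|\hat C_t-C_t|\le G,\qquad|\hat B_t-B_t|\le2G.
$$
Hence a flagged gate is active, and $|B_t-C_t|\le4G$ at every unflagged time. Closed gates are never flagged. At an open gate that is not active, $B_t=C_t$.

Unrolling the values of the uncut chain up to the next checkpoint gives
$$
C_t=\mathbb E\Big[B_\kappa+\sum_{t<j\le\kappa}c_j+\sum_{t<j<\kappa}(B_j-C_j)\ \Big|\ \omega_t\Big].
$$
Comparing with (4), we obtain

$$
|\nu_t-C_t|=O(bG).\tag{8}
$$

By (6), this also holds for admissible values of the cut chain. Moreover, (4) gives

$$
\mathbb E[c_t+N_t\mid\omega_{t-1}]=\nu_{t-1}.\tag{9}
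$$

*The cut is rarely reached before an active gate.* Let $\tau$ be the cut time. Fix admissible values of the cut chain, and let $T=\min(\sigma,\tau,\zeta)$. Let $m^\circ_t$ be the centers computed from $\nu$ and $N$ in place of their estimates. Then $|m_t-m^\circ_t|\le3\eta$. For $t\le T$, define
$$
X_t=B_t-m^\circ_t+\sum_{j<t}(B_j-C_j).
$$
Its increments are $(B_t-N_t)-(C_{t-1}-\nu_{t-1})$. By (9) and the definition of the values, $X$ is a martingale.

Let $\ell<T$ be a multiple of $b$, and let $\ell'=\min(\ell+b,T)$. There is no checkpoint strictly between $\ell$ and $\ell'$, so
$$
X_{\ell'}-X_\ell=(B_{\ell'}-N_{\ell'})+\sum_{\ell<t<\ell'}(B_t-C_t)-(C_\ell-\nu_\ell).
$$
This increment has conditional mean zero, and its last term is known at time $\ell$. Its conditional second moment is therefore at most that of the sum of the first two terms.

The first term is at most $2G$ in absolute value when $b$ divides $\ell'$. Otherwise it is $O(bG)$ by (8), and this happens in at most one block of any path. Only closed gates contribute to the second term, so its absolute values sum to at most $4Gs$ over all blocks. There are at most $n/b+1\le b^2+1$ blocks, and $|X_0|=O(bG)$. By orthogonality of martingale increments,
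$$
\mathbb E X_T^2=O(b^2G^2)=O(s^{42}\epsilon^2).
$$

On the event $\{\tau<\zeta,\ \tau<\sigma\}$, we have $T=\tau$, and $\tau$ is not flagged. Hence $|\hat B_\tau-m_\tau|>R$, which gives
$$
|X_T|>R-2G-3\eta-4Gs\ge R/2.
$$
By Chebyshev's inequality, this event has probability $O(s^{-2})\le1/s$. Lemma 1 gives error $2e+7\eta$ after the cut.

*The range.* For $t\ge2$ in the cut chain,
$$
\hat B_t-m_t=(\hat B_{t-1}-m_{t-1})+(\hat B_t-\hat N_t)+(\hat\nu_{t-1}-\hat B_{t-1}).
$$
The first term is at most $R$ in absolute value, since $t-1<\tau$. The second vanishes at checkpoints and is $O(bG)$ elsewhere, by (8). The third is $O(bG)$ because $t-1$ is unflagged. For $t=1$, only the second term is present. Thus
$$
|f_t(Q^*(z_t))-c_t-m_t|\le R+O(bG)\le2R.
$$

*The replacement.* The new gate (5) equals $f_t(v)-c_t-m_t+m_{t-1}$, so the last display is (7). By (9), the amount added to each gate has conditional mean at most $2\eta/n$ in absolute value. The values therefore change by at most $2\eta$. ∎

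**Lemma 4 (Thinning).** After Thin, the chain has order $s^{5/6}$ and error at most $8e+57\eta$.

*Proof.* Use the centered quantities $\bar C_t=C_t-m_t$ and $\bar B_t=f_t(C_t)-m_{t-1}$. At non-final records, $\bar C_t=\mathbb E[\bar B_{t+1}|\omega_t]$. At open gates, $\bar B_t$ is the maximum or minimum of $\bar C_t$ and $\bar g_t$.

*Step 1.* Maximum and minimum are 1-Lipschitz in the supremum norm of their two arguments. By backward induction, rounding all thresholds changes each value by at most $\eta$. The error becomes $2e+10\eta$.

By (6) and (7), all admissible values now satisfy $|\bar B_t|\le\bar R$, before and after the next cut. In particular, max-gates have $\bar g_t\le\bar R$ and min-gates have $\bar g_t\ge-\bar R$. Note that $|\mathcal G|=O(s^{23})$.

*Step 2.* Fix admissible values of the cut chain, and let $T=\min(\sigma,\tau,\zeta)$. For $1\le t<T$, the increment $\bar B_{t+1}-\bar B_t$ has conditional mean zero unless gate $t$ is closed. In that case, its mean is at most $2\bar R$ in absolute value.

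We use Doob's upcrossing argument. Fix $u<v$. We have $\bar B_t\le u$ at low gates and $\bar B_t\ge v$ at high gates. Sum the increments over those $t<T$ at which the most recent high or low gate is low. If there are $U$ switches from low to high by time $T$, this sum is at least $(v-u)U-2\bar R$. Its expectation is at most $2\bar Rs$. Hence
$$
\mathbb EU\le\frac{2\bar R(s+1)}{v-u}.
$$
Switches from high to low are symmetric. Summing over $(u,v)$, the expected number of switches by time $T$ is
$$
O(s|\mathcal G|^2\log|\mathcal G|)=O(s^{47}\log s).
$$
Markov's inequality verifies the hypothesis of Lemma 1, and the error becomes $4e+25\eta$.

*Step 3: values.* Fix admissible values. Consider a non-opaque max-gate with $d=\bar g_t-\bar C_t>0$. Then $v=\bar g_t$ belongs to $\mathcal G$. Let $\phi_u$ be the probability that its test for $u$ fails. We claim that

$$
d\le\eta\sum_{u<v}\phi_u.\tag{10}
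$$

Let $\rho$ be the first time after $t$ that is opaque or has an open max-gate with threshold at least $v$. Set $Y_\rho=-\bar R$ if $\rho$ is opaque, and $Y_\rho=v$ otherwise. For $t<j<\rho$, set $Y_j=\min(\bar g_j,Y_{j+1})$ at min-gates and $Y_j=Y_{j+1}$ at max-gates.

Backward induction, with Jensen's inequality at min-gates, gives $\bar B_j\ge\mathbb E[Y_j|\omega_j]$. Hence $d\le\mathbb E[v-Y_{t+1}|\omega_t]$. Now $Y_{t+1}$ is a point of $\mathcal G$ that is at most $v$. For $u<v$, a continuation fails the test for $u$ exactly when $Y_{t+1}\le u$. This proves (10).

The tests are independent, so the gate is deleted with probability at most $e^{-d/\eta}$.

We show by backward induction that the deletions change each $\bar C_t$ by at most $\eta$. The new $\bar C_t$ does not depend on the tests made up to time $t$. It therefore suffices to show that $\bar B_t$, averaged over the tests at $t$, changes by at most $\eta$ whenever $\bar C_t$ does.

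This is clear at opaque records. At a non-opaque max-gate, $\bar B_t$ rises by at most $\eta$. If the gate was not active, $\bar B_t$ also falls by at most $\eta$. If it was active, $\bar B_t$ does not fall when the gate survives, and falls by at most $d+\eta$ when it is deleted. The expected fall is then at most
$$
(d+\eta)e^{-d/\eta}\le\eta.
$$
Min-gates are symmetric. The error becomes $4e+26\eta$.

*Step 3: length.* The expected number of failed tests is unchanged if each test uses the actual continuation of the path. With that convention, fix $(u,v)$. Each failed test ends at an opaque record or at a switch, and different tests for $(u,v)$ end at different records.

A path has at most $s+1$ opaque records, and at most $s^{49}/2+|\mathcal G|^2$ switches in total. So the expected number of surviving records after the root is at most
$$
s^{49}/2+(s+2)|\mathcal G|^2+s+1\le s^{49}.
$$

*Step 4.* By Markov's inequality, the last cut takes effect with probability at most $1/s$. Lemma 1 gives error $8e+57\eta$.

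Finally, let $t<t'$ be consecutive surviving times. The new gate at $t'$ is $f_{t'}-m_{t'-1}+m_t$. At input $Q^*(z_{t'})$, its output is within $\bar R$ of $m_t$. Also $|Q^*(z_t)-m_t|\le\bar R+4\epsilon$. The spread is thus at most $2\bar R+4\epsilon\le s^{50}\epsilon$, and the length is at most $s^{50}$. ∎

**Lemma 5 (Sized problems).** There are absolute constants $p$ and $q$ such that the following holds for every sized problem satisfying Assumption 1. SSS$(z_0,\epsilon)$ uses at most $W^p\epsilon^{-q}$ samples, and its output is within $\epsilon$ of $Q^*(z_0)$ with probability at least $3/4$.

*Proof.* A recursive call either at least halves the size, or at least doubles $\epsilon$ without increasing the size. We use induction on $W$ and, for fixed $W$, on $\lceil\log_2(1/\epsilon)\rceil$. The two base cases are correct and use no samples.

*Accuracy of the ideal run.* By Lemmas 2–4, $\Gamma_i$ has order $s_i$ and error $e_i$, where $e_k=0$ and $e_{i-1}=8e_i+57\epsilon/s_i$. For large $s_0$,
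$$
e_i\le57\epsilon\sum_{j\ge1}8^{j-1}/s_j\le\epsilon/20,
$$
so the lemmas apply at every stage.

Let $n_0=s_0^{60}$. At a final record, Eval estimates $\tilde C$ with mean absolute error at most $2\epsilon/\sqrt J$. By (6) and the spread bound, $|f_t(\tilde C_t)-\tilde C_{t-1}|\le(n_0+8)\epsilon$. Since gates are 1-Lipschitz, each earlier level adds at most
$$
(n_0+8)\epsilon/\sqrt J+\epsilon/s_0^{61}
$$
to the mean absolute error. The total at the root is at most $\epsilon/20$. By Markov's inequality, the ideal output is $\epsilon$-accurate with probability at least $9/10$.

*Number of operations.* Count the requests for the side values of one gate as a single *batch*. Eval makes at most $K=\exp(s_0^{61})$ steps, requests and batches.

One step of $\Gamma_{i-1}$ needs polynomially many, in $s_i$, steps of $\Gamma_i$, requests, batches and estimates $\hat\nu$. So does the root estimate of the stage. Indeed, each continuation has at most $s_i^{60}$ steps, each $\hat\nu$ uses $\lceil s_i^{350}\rceil$ continuations, and each gate has $O(s_i^{23})$ tests. The continuations used for $\hat\nu$ need no further $\hat\nu$, and those used for tests need no further tests.

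Hence, for an absolute constant $c$ that does not depend on $s_0$, the total number of these operations at stage $i$ is at most
$$
K\prod_{1\le j\le i}s_j^c\le Ks_i^{6c}.\tag{11}
$$

*The real run.* By the induction hypothesis and Hoeffding's inequality, a request at $z$ fails with probability at most
$$
\exp(-s^{62}W/w(z))\le \exp(-s^{62})\,w(z)/W.
$$
So a request or a batch fails with probability at most $\exp(-s^{62})$.

Next consider $\hat\nu_t$. By the spread bound of Lemma 2, $c_j+\hat B_j$ is within $O(n\epsilon)$ of $Q^*(z_{j-1})$. Between checkpoints, $\hat B_j$ is within $2G$ of $Q^*(z_j)$. The variable averaged in (4) therefore lies within $O(bn\epsilon)$ of $Q^*(z_t)$. Hoeffding's inequality shows that $\hat\nu_t$ misses accuracy $\eta/n$ with probability at most $\exp(-s^{62})$.

By (11), the real and ideal runs differ with probability at most
$$
\sum_{i\ge0}Ks_i^{6c}\exp(-s_i^{62})\le1/10.
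$$
This proves the accuracy claim.

*Cost.* Now fix $s_0$, and measure cost in units of $W^p\epsilon^{-q}$, with $p\ge q\ge2$. By induction, a request at $z$ with accuracy $\epsilon'$ costs
$$
O(s^{62})\,(w(z)/W)^{p-1}(\epsilon/\epsilon')^q.
$$
The sizes in a batch sum to at most $W$. If each is at most $\bar w$, the batch costs
$$
O(s^{62})\,(\bar w/W)^{p-2}(\epsilon/\epsilon')^q.
$$

There are five sources of cost:

- requests and batches at stage $i$ with accuracy $s_i\epsilon$;
- batches at stage $i$ with accuracy $\epsilon/s_i^{61}$ and $\bar w=W/s_i$;
- requests in Eval with accuracy $2\epsilon$;
- batches in Eval with accuracy $\epsilon/s_0^{61}$ and $\bar w=W/2$;
- at most $Ks_k^{6c}$ samples for steps of the heavy path, where $s_k\le\max(s_0,W/\epsilon)$.

For constants $K'$ and $c'$ that do not depend on $p$ or $q$, the total is at most
$$
K'\Big[\sum_{i\ge1}s_i^{c'}\big(s_i^{-q}+s_i^{61q+2-p}\big)+2^{-q}+s_0^{61q}2^{2-p}+(W/\epsilon)^{c'-q}\Big].
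$$
Outside the base cases, $W/\epsilon\ge2$. Choosing first $q$ and then $p$ large enough makes this expression at most 1. ∎

It remains to construct a size function from Assumption 2. We do so by dividing a budget among the actions, in proportion to a smoothed scenario size.

**Lemma 6 (Reduction to a sized problem).** Let Assumptions 1 and 2 hold, and let $\theta\in(0,1/2)$. There is a sized problem with root size $O(L^2/\theta^2)$ and root value within $\theta$ of $Q^*(z_0)$. Its operators are as in Assumption 1, and its values lie in $[-1/2,3/2]$. One of its samples can be simulated, except with probability $\delta'$, from $(L/\theta)^{O(1)}\log(2/\delta')$ samples of the original problem.

*Proof.* Let $H=\lceil L/\theta\rceil$, $\alpha=\theta/(2LH)$ and $\lambda_*=e^{-3}\theta/L$. Define
$$
u(z)=1-\mathbb E(1-\alpha)^{S(z)},\qquad u(x)=1-\prod_a\big(1-u(x,a)\big).
$$
Then $u(z)\ge\alpha$, $u(z_0)\le\alpha L$ and $u(x)\ge u(x,a)$. For non-last $z$, we also have $u(z)\ge\mathbb E_{y\sim P(\cdot|z)}u(y)$.

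We can estimate $u(z)$ to within $\alpha/(2H)$, and hence to within a factor $1+1/H$, at the stated cost. To do so, average over scenarios truncated at $\lceil\alpha^{-1}\log(4H/\alpha)\rceil$ nodes. We define the new problem with ideal estimates $\hat u$ that always have this accuracy. They are drawn when a state is generated and become part of the state, together with the history.

*Construction.* Give the root budget $\lambda_0=1$. Give a pair $(x_t,a)$ at depth $t$ the budget
$$
\lambda_t=\lambda_{t-1}\,\frac{\hat u(x_t,a)}{\sum_{a'}\hat u(x_t,a')}.
$$
If $x_t$ has more than $1/\alpha$ actions, give them all budget 0 and make no estimates. Call a pair *dead* if $t\ge H$ or $\lambda_t<\lambda_*$.

Remove the dead actions, fixing their arguments in $\mathcal M_x$ at $1/2$. Add to every state one dummy last action, of reward $1/2$ and size 1, which the operator ignores. A live pair at depth $t$ gets size
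$$
w=1+2(H-t)\lfloor\lambda_t/\lambda_*\rfloor .
$$
If $j=\lfloor\lambda_t/\lambda_*\rfloor\geq1$, the sizes of its live children sum to at most $(2(H-t)-1)j$. This verifies (2).

*Accuracy.* By non-expansiveness, the error at a live non-last pair is at most the expectation of the largest error among its children. The error is zero at live last pairs and at most $1/2$ at dead pairs. So all values change by at most $1/2$. Moreover, the root value changes by at most half the largest probability with which any policy reaches a dead pair.

Fix a policy. It visits at most $L$ pairs in expectation, because $\mathbb ES(z)\ge1+\mathbb E_y\max_a\mathbb ES(y,a)$ at non-last pairs. It therefore reaches depth $H$ with probability at most $\theta$.

The product $\Pi_t=\prod_{j=1}^t u(x_j)/u(z_{j-1})$ is a nonnegative supermartingale. With probability at least $1-\theta$, it never exceeds $1/\theta$. On that event, $u(x_t)\le u(z_0)\Pi_t\le1/(2H)$, and so
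$$
\sum_au(x_t,a)\le-\log(1-u(x_t))\le(1+1/H)\,u(x_t)\le1 .
$$
Thus $x_t$ has at most $1/\alpha$ actions, and for $t<H$,
$$
\lambda_t\ge(1+1/H)^{-3t}\prod_{j=1}^t\frac{u(z_j)}{u(x_j)}\ge e^{-3}\frac{u(z_t)}{u(z_0)\Pi_t}\ge\lambda_* .
$$
A dead pair is therefore reached with probability at most $2\theta$. ∎

**Proof of Theorem 1.** Apply Lemma 6 with $\theta=\epsilon/2$. Rescale values by $v\mapsto(v+1/2)/2$, which preserves the properties of the operators. Run SSS at accuracy $\epsilon/4$. By Lemma 5, the number of samples of the sized problem is polynomial in $L/\epsilon$.

Choose $\delta'$ so that all these samples are simulated correctly with probability at least $19/20$. After scaling back, the output is $\epsilon$-accurate with probability at least $7/10$. The median of $O(\log(2/\delta))$ independent runs proves the theorem. ∎

**Proof of Corollary 1.** Each state has at most $L$ actions. Estimate each action-value to within $\epsilon/(4L)$, with failure probability $\epsilon/(2L^2)$, and act greedily. At each of the player's moves, the expected gap $|V^*(x)-Q^*(x,a)|$ is at most $\epsilon/L$. The expected number of moves is at most $L$, and the opponent's gaps only help the player. Telescoping (1) along the play gives the claim. ∎

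**Proof of Corollary 2.** Define an auxiliary MDP whose state is a history of the original MDP together with a list of independent draws from $\pi_0$ at the current state. The initial list has $N=\lceil C\log(2/\epsilon)\rceil$ entries. Only listed actions are available. If the chosen action appears $j$ times, the next state receives a fresh list of $j$ draws.

The scenarios from any state have at most $N$ pairs at each depth, in total. So Corollary 1 applies with $L=HN$. One auxiliary sample costs at most $N+1$ original samples.

Fix a policy $\pi$ and follow it for as long as its action is available. View the initial entries as $N$ particles, each of which survives a step if its draw equals the action of $\pi$. Given the trajectory of $\pi$, the particles survive independently, each with probability $\prod_h\pi_0(a_h|x_h)$. If this product is at least $1/C$, some particle survives with probability at least $1-\epsilon/2$.

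Rewards are nonnegative, so the expected optimal value of the auxiliary MDP is at least the supremum in the statement minus $\epsilon/2$. The planner draws the lists itself and applies Corollary 1 with accuracy $\epsilon/2$. ∎

## 5 Conclusions and Future Work

We have shown that planning under uncertainty needs only polynomially more samples than generating one scenario, for bounded values and monotone, non-expansive backups that are convex or concave. No assumption is made on the state space or on the shape of the tree. The proof combines the variance reduction of SQL with the deletion of decisions that can be postponed.

The result is a statement about sample complexity. The exponent given by our proof is far too large for practical use, and we do not know whether $L\cdot\mathrm{poly}(1/\epsilon)$ samples suffice. A second question concerns simultaneous-move games. The value of a matrix game is monotone and non-expansive in its entries, but is in general neither convex nor concave. Convexity or concavity enters our proof only through the Open operation, and we leave its removal open.

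## References

[1] M. G. Azar, R. Munos, M. Ghavamzadeh and H. J. Kappen. Speedy Q-learning. *NIPS*, 2011.

[2] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.

[3] D. B. Brown, J. E. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

[4] N. Chen, X. Ma, Y. Liu and W. Yu. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.

[5] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[6] E. K. P. Chong, R. L. Givan and H. S. Chang. A framework for simulation-based network control via hindsight optimization. *IEEE CDC*, 2000.

[7] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

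[8] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[9] J.-B. Grill, M. Valko and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NIPS*, 2016.

[10] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. J. Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.

[11] M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[12] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[13] M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

[14] M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

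[15] L. Orseau, L. Lelis, T. Lattimore and T. Weber. Single-agent policy tree search with guarantees. *NeurIPS*, 2018.

[16] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.

[17] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

[18] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
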